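# Sharp threshold for pruning Hopfield networks on sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many synapses of an attractor neural network can be removed while its memories stay stable? We answer this question for $P$ random patterns on an Erdős–Rényi graph with $n$ spins and mean degree $c$, in the limit where first $n\to\infty$ and then $1\ll\ln(c/P)\ll P$. The smallest mean degree of a subnetwork in which all but a vanishing fraction of the stored bits have stability at least $\kappa\ge0$ is asymptotically
$$\frac{2\gamma(\kappa)\,P}{\ln(c/P)},\qquad \gamma(\kappa)=\min_\lambda\left[\frac{\lambda^2}{2}-\ln\Phi(\lambda-\kappa)\right],$$
where $\Phi$ is the Gaussian distribution function. A one-pass pruning rule reaches this value with Hebb's couplings unchanged, and no choice of real couplings does better. In the pruned network every pattern lies in an extensive basin of attraction. The lower bound with $\gamma(0)$ still holds if one asks only that configurations very close to the patterns have a fixed positive margin. The constant comes from spin glasses: $\ln2-\gamma(0)\approx0.1992$ is the entropy of metastable states of the Sherrington–Kirkpatrick model.

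## I. Introduction

The Hopfield model stores binary patterns as attractors of an Ising system [1]. Real networks are far from fully connected, and much work has gone into the model on diluted graphs. For graphs chosen independently of the patterns there are replica solutions [2,3] and rigorous capacity bounds [4,5].

A different problem arises when the graph may be adapted to the patterns. In his study of the non-backtracking operator, Zhang [6] asked how a given Hopfield network on a random graph can be made sparser without losing its patterns. He proposed to remove the edges that least affect an outlying eigenvalue, and found in a small example that more than half of them could go. This leaves open how far pruning can be pushed, and whether an efficient rule reaches the limit.

The best studied rule keeps the strongest synapses [7]. Mimura, Kimoto and Okada [8] found by signal-to-noise analysis that it stores $(4/\pi)\ln(1/f)$ patterns per input when a small fraction $f$ of the synapses survives. That figure tolerates a finite fraction of errors. Under this rule the cross-talk remains Gaussian, so the coefficient of the logarithm tends to zero with the permitted error. Optimal dilution has been studied by replicas for a single perceptron [9,10]. That setting misses the main feature of a symmetric network, which is that each edge serves two neurons at once.

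In this paper we find the exact threshold on Erdős–Rényi graphs, with $n\to\infty$ first, $1\ll\ln(c/P)\ll P$, and a vanishing fraction of unstable bits. We measure stability directly, by Gardner's margin [11] and by Glauber dynamics, rather than by an eigenvalue. At small margin, a network pruned from degree $c$ to degree $k$ holds
$$P\approx1.012\,k\ln(c/k)$$
patterns and no more. Two natural counting arguments give other values. Treating each neuron as a separate perceptron [12] gives the coefficient $1/\ln2\approx1.44$, which we show cannot be reached. Equating the $nP$ stored bits with the bits needed to list the surviving edges gives $1/(2\ln2)\approx0.72$, which our rule exceeds.

The rule steers all local fields together along a Föllmer drift [13]. Related stochastic controls have been used in online vector balancing and for the online binary perceptron [14,15]. Gaining a logarithm by successive selection from a random dictionary is familiar from sparse regression codes [16]. Here the control acts on both ends of an edge, and the martingale property of the drift makes Hebb's coupling equal, to leading order, to the step that the control requires. The lower bound combines a count of graphs by their stars, in the spirit of [17], with the multiplicativity of a norm of non-negative tensors [18].

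The paper is organized as follows. Section II defines the problem and states the results. Section III gives the pruning rule, and Section IV studies the basins of the pruned network. Section V proves the lower bounds. Section VI discusses what remains open.

## II. Pruning threshold for Hopfield model

Let $\Gamma$ be the random graph on $n$ spins in which each pair is an edge independently with probability $c/n$. The patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^n$ are uniform, mutually independent, and independent of $\Gamma$. We write $\xi_i=(\xi_i^1,\dots,\xi_i^P)$ and use $\circ$ for the coordinatewise product. Hebb's couplings are
$$J_{ij}=\frac1P\sum_\mu\xi_i^\mu\xi_j^\mu .$$

A *network on* $\Gamma$ is any real matrix $W$ with $W_{ij}=0$ unless $ij\in\Gamma$. It may depend on the patterns in any way and need not be symmetric. Its edges are the pairs with $(W_{ij},W_{ji})\ne(0,0)$. The stability of spin $i$ in a configuration $\sigma$ is
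$$\Delta_i(\sigma)=\frac{\sigma_i\sum_jW_{ij}\sigma_j}{\big(\sum_jW_{ij}^2\big)^{1/2}},$$
with $\Delta_i=-\infty$ for a zero row. We say that $W$ *keeps* $\sigma^1,\dots,\sigma^P$ *with margin $\kappa$ up to $\varepsilon$* if $\Delta_i(\sigma^\mu)\ge\kappa$ for all but $\varepsilon nP$ pairs $(i,\mu)$.

Put $L=\ln(c/P)$. A statement holds *in the sparse limit* if there is a $T$, depending only on the constants named in the statement, such that for all fixed $c,P$ with $L\ge T$ and $P\ge TL$ its probability tends to one as $n\to\infty$. For real $\kappa$ define
$$\gamma(\kappa)=\min_{\lambda}\left[\tfrac12\lambda^2-\ln\Phi(\lambda-\kappa)\right].\tag{1}$$

**Theorem 1.** *Let $\kappa\ge0$ and $\eta>0$. For every sufficiently small $\varepsilon>0$ the following hold in the sparse limit.*

*(a) The rule of Section III returns a subgraph $G\subset\Gamma$ of mean degree at most $(2\gamma(\kappa)+\eta)P/L$ on which Hebb's couplings keep the patterns with margin $\kappa$ up to $\varepsilon$.*

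*(b) No network on $\Gamma$ of mean degree at most $(2\gamma(\kappa)-\eta)P/L$ keeps the patterns with margin $\kappa$ up to $\varepsilon$.*

The pruned network also corrects errors. Consider Glauber dynamics for the energy $E(\sigma)=-\sum_{ij\in G}J_{ij}\sigma_i\sigma_j$. At zero temperature a spin flips only if this strictly lowers the energy. Distances are Hamming distances.

**Theorem 2.** *In the setting of Theorem 1(a), the following hold in the sparse limit, for every $\mu$ and every initial configuration within distance $\varepsilon^{1/2}n$ of $\xi^\mu$.*

*(a) Zero-temperature dynamics ends within distance $\varepsilon n$ of $\xi^\mu$.*

*(b) At inverse temperature $\beta\ge C\ln(1/\varepsilon)$, where $C=C(\kappa,\eta)$, the dynamics stays within distance $\varepsilon^{1/8}n$ of $\xi^\mu$ for $\exp(\varepsilon^{1/8}n)$ steps, with probability at least $1-\exp(-\varepsilon^{1/8}n)$.*

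One might hope to save more edges by storing slightly altered patterns, or by using a few spins as hidden units. At small margin this does not move the threshold.

**Theorem 3.** *Let $\kappa>0$ and $\eta>0$. For every sufficiently small $\varepsilon>0$ the following holds in the sparse limit. No network on $\Gamma$ of mean degree at most $(2\gamma(0)-\eta)P/L$ keeps, with margin $\kappa$ up to $\varepsilon$, any configurations $\sigma^1,\dots,\sigma^P$ that differ from the patterns in at most $\varepsilon nP$ bits in total.*

Numerically $\gamma(0)\approx0.4939$. The expected number of single-flip stable states of the SK model is $\exp[n(\ln2-\gamma(0))+o(n)]$ [19,20].

We need a few properties of $\gamma$ and of $g=e^{-\gamma}$. The ratio $r=\Phi'/\Phi$ satisfies $r(x)>\max(0,-x)$ and $-1<r'<0$. The minimizer $\lambda(t)$ for $\gamma(t)$ solves $\lambda=r(\lambda-t)$. Hence $\gamma'=\lambda>0$ and $0<\lambda'<1/2$, so $\gamma$ is increasing and convex. Also $2\lambda(t)-t$ is positive and decreasing, and
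$$g'(t)=-(2\pi)^{-1/2}\exp\left(-\tfrac14\big[t^2+(2\lambda(t)-t)^2\big]\right).$$
Thus $|g'(t)|\ge|g'(-t)|$ for $t\ge0$, which gives
$$g(t)+g(-t)\le2g(0).\tag{2}$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and $P/L\to\infty$ with all other named constants fixed, unless $n\to\infty$ is indicated. Note that $\ln c=o(P)$.

## III. Pruning rule for Hebb's couplings

### A. Definition of the rule

Choose $\alpha\in(0,1)$ with $2\gamma(\kappa+2\alpha)+\alpha\le2\gamma(\kappa)+\eta$, and let $\lambda>0$ be the minimizer for $\gamma(\kappa+2\alpha)$. Put $A=\ln(1/\varepsilon)$. In Sections III and IV, $C$ denotes constants that depend only on $\kappa$ and $\alpha$.

Let $\chi$ be smooth and non-increasing, equal to $1$ below $\kappa+\alpha$ and to $0$ above $\kappa+2\alpha$, with $|\chi'|\le2/\alpha$. Set $\psi=e^{-4A\chi}$. With $Z$ a standard Gaussian and $t\in[0,1]$, define
$$\Psi(t,x)=\mathbb E\,\psi\big(x+\lambda(1-t)+\sqrt{1-t}\,Z\big),$$
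$$u(t,x)=\lambda x+\tfrac12\lambda^2(1-t)+\ln\Psi(t,x),\qquad b=\partial_xu,\qquad b_0=b(0,0).$$
Then $\varepsilon^4\le\Psi\le1$, all derivatives of $\Psi$ are bounded, and $\lambda\le b\le CA$. Let $\mathcal L=\partial_t+b\,\partial_x+\frac12\partial_x^2$. From $\partial_t\Psi+\lambda\partial_x\Psi+\frac12\partial_x^2\Psi=0$ one obtains
$$\mathcal Lb=0,\qquad \mathcal L(1/\Psi)=0,\qquad \mathcal Lu=\tfrac12b^2,\qquad \mathcal Lx=b.\tag{3}$$

Give each edge of $\Gamma$ an independent uniform time in $[0,1]$ and an independent uniform sign $s$. Each spin holds a vector $h_i\in\mathbb R^P$, initially zero. The edges are examined in order of time. For the edge $ij$ with time $t$, compute
$$y=s\,\xi_i\circ\xi_j,\qquad v_\mu=b(t,h_i^\mu)+b(t,h_j^\mu)-b_0,\qquad w^2=\frac{2L}{\sum_\mu v_\mu^2+\alpha P},$$
$$\Lambda(y)=\prod_\mu(1+wv_\mu y^\mu),\qquad R(y)=\min\big(c,\ \Lambda(y)/w^2\big),\qquad V(y)=\frac1{b_0P}\sum_\mu y^\mu .$$
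**Keep the edge with probability $R/c$. If it is kept, add $Vy$ to both $h_i$ and $h_j$.**

Here $w>0$ is of order $\sqrt{L/P}$, so we may assume $w|v_\mu|\le1/3$. Each edge costs $O(P)$ arithmetic operations and evaluations of $b$. Since $Vy^\mu=J_{ij}\xi_i^\mu\xi_j^\mu/b_0$, the number $b_0h_i^\mu$ is the aligned local field of spin $i$ in pattern $\mu$, produced by the edges kept so far.

### B. One edge

For $M\subset\{1,\dots,P\}$ write $y^M=\prod_{\mu\in M}y^\mu$.

**Lemma 1.** *Let $y$ be uniform on $\{\pm1\}^P$ and let $\rho=(b_0P)^{-1}\sum_\mu v_\mu$. Uniformly over vectors $v$ with $|v_\mu|\le CA$:*

1. *$\mathbb ER\le w^{-2}$.*
2. *$\mathbb E[RVy^\mu]=\rho v_\mu+o(1)$, and $\mathbb E[RVy^M]=o(1)$ uniformly over $|M|\ge2$.*
3. *$\mathbb E|RV^2-\rho^2\Lambda|=o(1)$.*
4. *$\mathbb E\big[R\,(P^{-1}\sum_\mu a_\mu y^\mu)^4\big]=o(1)$ for bounded $a_\mu$. Also $\mathbb E[R|V|^3]=o(1)$.*

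*Proof.* Let $\mathbb E_\Lambda$ denote expectation with density $\Lambda$. Under it the $y^\mu$ are independent with means $wv_\mu$. So $P^{-1}\sum_\mu a_\mu y^\mu$ has mean $O(w)$ and centered $L^4$ norm $O(P^{-1/2})=o(w)$. In particular $V=\rho w+o(w)$ in $L^4(\Lambda)$. Since $R\le\Lambda/w^2$, claims 1 and 4 follow.

Under $\mathbb E_\Lambda$ the variable $\ln\Lambda$ has variance $O(L)$ and mean
$$(1+o(1))\,\frac{w^2}2\sum_\mu v_\mu^2=(1+o(1))\,L\,\frac{\sum_\mu v_\mu^2}{\sum_\mu v_\mu^2+\alpha P}.$$
The last fraction is bounded away from $1$, while $\ln(cw^2/2)\ge L$ for large $L$. By Chebyshev's inequality the event $B=\{2\Lambda>cw^2\}$ has $\Lambda$-probability $o(1)$. Outside $B$ we have $R=\Lambda/w^2$, and claim 3 follows.

For claim 2 write $RV=\Lambda V/w^2-D$, where $D=(\Lambda/w^2-c)_+V$. The first term contributes
$$\frac1{b_0Pw^2}\Big[\sum_{\nu\notin M}wv_\nu\prod_{\mu\in M}wv_\mu+\sum_{\nu\in M}\prod_{\mu\in M\setminus\nu}wv_\mu\Big].$$
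This equals $\rho v_\mu+O(1/L)$ for $M=\{\mu\}$, and is $O(w)$ uniformly for $|M|\ge2$.

For the second term, let $y'$ be $y$ with one fixed coordinate in $M$ flipped. Then $|\mathbb E[Dy^M]|\le\frac12\mathbb E|D(y)-D(y')|$. The flip multiplies $\Lambda$ by a factor $1+O(w)$, which is at most $2$, and changes $V$ by $O(1/P)$. Therefore
$$\mathbb E|D(y)-D(y')|\le w^{-2}\,\mathbb E_\Lambda\big[\mathbf 1_B\,\big(O(w)|V|+O(1/P)\big)\big]=o(1).\qquad\square$$

### C. Proof of Theorem 1(a)

We first let $n\to\infty$. The vector $h_i(t)$ depends only on edges reached from $i$ along paths with decreasing times. The expected number of such paths of length $\ell$ is at most $c^\ell/\ell!$. Bounded neighborhoods of two given spins converge to independent Poisson Galton–Watson trees. Hence averages over spins converge in probability to expectations at the root of such a tree. This covers functions of polynomial growth, because $|h_i^\mu|\le\deg_\Gamma(i)/b_0$.

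On the tree the labels $y$ are independent and uniform, and are independent of $\xi$ at the root. The root vector $h(t)$ is therefore independent of $\xi$ and has exchangeable coordinates. It evolves as follows. At rate $c$ it meets an independent copy $h'$ of $h(t)$ and a uniform $y$, and it jumps by $Vy$ with probability $R/c$.

Put
$$m(t)=\frac1P\sum_\mu b(t,h^\mu)-b_0,$$
and define $m'$ from $h'$ in the same way. Then $\rho=1+(m+m')/b_0$, and the average of $v_\mu$ over $h'$ is $b(t,h^\mu)+\mathbb Em$. Let $f$ be one of the four functions in (3). Its first three $x$-derivatives are bounded. By Taylor's formula and Lemma 1, the drift of $f(t,h^\mu(t))$ is
$$\mathcal Lf(t,h^\mu)+O(|m|+\mathbb E|m|)+o(1).\tag{4}$$

Take $f=b$ and average over $\mu$. Since $\mathcal Lb=0$, the drift of $m$ is $O(|m|+\mathbb E|m|)+o(1)$. A jump of $m$ equals
$$V\,\frac1P\sum_\mu\partial_xb(t,h^\mu)\,y^\mu+O(V^2).$$
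By claim 4 and the Cauchy–Schwarz inequality, the martingale part of $m$ has variance $o(1)$. As $m(0)=0$, we get $\mathbb Em(t)^2\le o(1)+O(1)\int_0^t\mathbb Em^2$. Gronwall's inequality gives
$$\sup_{t\le1}\mathbb E\,m(t)^2=o(1).\tag{5}$$
So $\rho\to1$: Hebb's coupling has the size $w$ that the rule aims at.

By (4) and (5), $\mathbb Ef(1,h^\mu(1))=f(0,0)+\int_0^1\mathbb E\mathcal Lf\,dt+o(1)$. Also $\Psi(0,0)\ge\Phi(\lambda-\kappa-2\alpha)$. Taking $f=1/\Psi$ and using Markov's inequality gives the first of the bounds
$$\mathbb P\big(h^\mu(1)<\kappa+\alpha\big)\le C\varepsilon^4,\qquad \mathbb E\,h^\mu(1)^2\le CA^2.\tag{6}$$
The second holds because $h^\mu$ has drift $b+o(1)$ in $L^2$ and a martingale part of variance $1+o(1)$.

Let $Q$ be the sum of $V^2$ over the kept edges at the root. By claim 3 and (5), its compensator tends to $1$ in $L^1$. By claim 4, its martingale part has variance $o(1)$. So $Q\to1$ in probability. The stability is $h^\mu(1)/\sqrt Q$, and the fraction of stabilities below $\kappa$ is at most $C\varepsilon^4+o(1)<\varepsilon$.

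It remains to count the edges. By claim 1 the mean degree is at most
$$\frac P{2L}\int_0^1(\mathbb Ev_\mu^2+\alpha)\,dt .$$
By (5), $\mathbb Ev_\mu^2=2\mathbb Eb^2-b_0^2+o(1)$. Taking $f=x$ gives $\mathbb Eh^\mu(1)=b_0+o(1)$. Taking $f=u$ and using $u(1,x)\le\lambda x$ gives $\frac12\int_0^1\mathbb Eb^2\le\lambda b_0-u(0,0)+o(1)$. Hence, up to $o(1)$,
$$\int_0^1\mathbb Ev_\mu^2\,dt\le4\lambda b_0-b_0^2-4u(0,0)\le4\lambda^2-4u(0,0)\le4\gamma(\kappa+2\alpha).$$
The mean degree is at most $(2\gamma(\kappa+2\alpha)+\alpha/2+o(1))P/L$, as required. $\square$

## IV. Basins of attraction of the pruned network

We look for an energy barrier around each pattern, as Newman [21] did for the fully connected model. Fix $\mu$. For a set $S$ of spins, let $Y_S$ be the sum of $Vy^\mu$ over the kept edges inside $S$. Flipping $S$ in $\xi^\mu$ raises the energy by $2b_0\mathcal E(S)$, where
$$\mathcal E(S)=\sum_{i\in S}h_i^\mu(1)-2Y_S.\tag{7}$$

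**Lemma 2.** *For small $\varepsilon$, in the sparse limit, every $S$ with $|S|\le\varepsilon^{1/8}n$ satisfies $|Y_S|\le\frac2A\max(|S|,\varepsilon n)$.*

*Proof.* Put $x=\max(|S|/n,\varepsilon)$ and $q=\pm A^2$. Reveal the edges of $\Gamma$ at their times. A pair that has not yet appeared does so at rate $c/(n-ct)$. Hence $\mathbb E\exp(qY_S-D_S)\le1$, where
$$D_S=\int_0^1\frac{1}{n-ct}\sum_{ij}K_t(i,j)\,dt,\qquad K_t(i,j)=\frac12\sum_{s=\pm1}R\,\big(e^{qVy^\mu}-1\big),$$
and the sum over $ij$ runs over the pairs in $S$ that have not yet appeared.

For fixed $c$ and $P$, the kernel $K_t$ is a bounded function of the states $(\xi_i,h_i)$ and $(\xi_j,h_j)$. These states lie in a countable set. So at each time their empirical law converges in total variation, in probability, to the law of $(\xi,h(t))$ on the tree. Only $O(n)$ pairs ever appear. Thus, up to an error that tends to zero in probability as $n\to\infty$, uniformly in $S$,
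$$\frac{D_S}n=\frac12\int_0^1\mathbb E\big[f_t(\xi,h)f_t(\xi',h')K_t\big]dt .$$
Here $f_t\in[0,1]$ is the fraction of the spins in a given state that belong to $S$. With an error of the same kind we may assume $\mathbb Ef_t\le x$.

Condition on $h$ and $h'$, so that $\xi$ and $\xi'$ are independent and uniform. Let $p$ and $p'$ be the conditional means of the two factors $f_t$. Since $V$ is bounded,
$$e^{qVy^\mu}-1\le qVy^\mu+q^2V^2+O(|V|^3).$$
The cubic term contributes $o(1)$. The non-constant Fourier coefficients of $\Lambda$ are $O(w)$. So by claim 3 and Parseval's identity, the quadratic term contributes at most $q^2\rho^2pp'+o(1)$.

For the linear term put $\varphi=f_t(\xi,h)\xi^\mu$ and $\varphi'=f_t(\xi',h')\xi'^\mu$. Averaging over $s$ removes the even sets from the Fourier expansion of $RV$, leaving
$$q\sum_{|M|\text{ odd}}\mathbb E[RVy^M]\,\hat\varphi(M)\,\hat\varphi'(M).$$
By claim 2 and Parseval's identity, the sets with $|M|\ge3$ contribute $o(1)$. For singletons, Hölder's inequality gives
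$$\Big(\sum_\nu\hat\varphi(\{\nu\})^2\Big)^{1/2}=\max_{|a|=1}\mathbb E[\varphi\;a\cdot\xi]\le3^{1/4}p^{3/4}.$$
The linear term is therefore at most $CA^4(pp')^{3/4}+o(1)$.

Averaging over $h$ and $h'$ with Jensen's inequality gives $D_S/n\le CA^6x^{3/2}+o(1)$. Since $\varepsilon\le x\le\varepsilon^{1/8}$, this is less than $x$ for small $\varepsilon$. So with high probability $D_S\le xn$ for all $S$ at once. Finally,
$$\mathbb P(qY_S\ge2Axn,\ D_S\le xn)\le e^{-(2A-1)xn},$$
and there are at most $e^{(A+1)xn}$ sets of size at most $xn$. A union bound finishes the proof. $\square$

*Proof of Theorem 2.* By (6) and the Cauchy–Schwarz inequality, $\sum_i(\alpha-h_i^\mu)_+\le CA\varepsilon^2n$ and $\sum_i(h_i^\mu)^2\le CA^2n$. For small $\varepsilon$ and $\varepsilon n\le|S|\le\varepsilon^{1/8}n$ we therefore have $\sum_Sh_i^\mu\ge\frac34\alpha|S|$ and $|Y_S|\le\frac18\alpha|S|$. Hence
$$\mathcal E(S)\ge\frac\alpha2|S|,\qquad \sum_{i\in S}\big[\mathcal E(S)-\mathcal E(S\setminus i)\big]=\sum_{i\in S}h_i^\mu-4Y_S>0.$$
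The second inequality shows that no such configuration is a local minimum.

For $|S|\le\varepsilon^{1/2}n$ the same estimates give $\mathcal E(S)\le CA\varepsilon^{1/4}n\le\frac18\alpha\varepsilon^{1/8}n$. Thus every point on the sphere of radius $\lfloor\varepsilon^{1/8}n\rfloor$ has energy at least $\frac12\lambda\alpha\varepsilon^{1/8}n$ above the initial energy. Zero-temperature dynamics cannot reach this sphere, and it stops only at a local minimum. This proves (a).

By reversibility, the probability of being at $\sigma'$ at a given step, starting from $\sigma$, is at most $e^{-\beta[E(\sigma')-E(\sigma)]}$. The sphere has at most $\exp[(1+A/8)\varepsilon^{1/8}n]$ points. For $\beta\ge2(3+A/8)/(\lambda\alpha)$, the probability of being on it at a given step is at most $\exp(-2\varepsilon^{1/8}n)$. Summing over the steps proves (b). $\square$

## V. Lower bounds for general couplings

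The notation of Sections III and IV is not used in this section.

### A. Counting subgraphs by their stars

For a function $F\ge0$ of $k$ labels $y_1,\dots,y_k\in\{\pm1\}^P$, define
$$\|F\|_*=\sup\ \mathbb E\Big[F(y_1,\dots,y_k)\prod_lz_l(y_l)\Big].$$
The labels are independent and uniform, and the supremum is over $z_l\ge0$ with $\mathbb Ez_l^2\le1$. We use the same notation when $P=1$. This norm is monotone, subadditive, and at most $(\mathbb EF^2)^{1/2}$. For non-negative factors it satisfies [18]
$$\Big\|\prod_\mu F_\mu(y_1^\mu,\dots,y_k^\mu)\Big\|_*\le\prod_\mu\|F_\mu\|_*.\tag{8}$$
To see this, average over the last coordinate of every label. This gives at most $\|F_P\|_*\prod_l(\mathbb E_{y_l^P}z_l^2)^{1/2}$. The new factors again have $L^2$ norm at most one, and we repeat.

**Lemma 3.** *Fix $c$, $P$, and patterns such that each vector in $\{\pm1\}^P$ equals $\xi_i$ for at most $2n2^{-P}$ spins. Let $\Gamma'$ be a random graph that contains any $m$ given edges with probability at most $(c/n)^m$. Suppose $\|F_{i,k}\|_*\le ax^k$ for all $i$ and all $k\ge0$. For a graph $G$, let $F_i(G)$ be the minimum of $F_{i,k}(\xi_i\circ\xi_{j_1},\dots,\xi_i\circ\xi_{j_k})$ over the orderings $j_1,\dots,j_k$ of the neighbors of $i$. Then*
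$$\mathbb E\sum_{G\subset\Gamma'}\prod_iF_i(G)\le\mathrm{poly}(n)\,a^ne^{cx^2n}.$$

*Proof.* Call $\xi_i$ the type of $i$, and let $n_t$ be the number of spins of type $t$. Let $m_{tt'}$ be the number of ordered adjacent pairs of types $t,t'$, and put $m_t=\sum_{t'}m_{tt'}$. There are polynomially many such matrices, so fix one.

A graph with ordered neighborhoods is specified by a list of neighbor types at each spin and a pairing of the half-edges. By Stirling's formula the number of pairings is at most $\mathrm{poly}(n)\prod_{t,t'}(m_{tt'}/e)^{m_{tt'}/2}$. Each graph arises $\prod_i\deg_G(i)!$ times. Distribute the factors over the half-edges, and then drop the requirement that the lists agree with the matrix. The contribution of the matrix is at most
$$\mathrm{poly}(n)\,e^{-\sum_tm_t/2}\prod_i\sum_{k\ge0}\frac1{k!}\,\mathbb E\Big[F_{i,k}\prod_{l\le k}z_{\xi_i}(y_l)\Big],\qquad z_t(y)=2^P\sqrt{c\,m_{t,t\circ y}/n}.$$
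Since $\mathbb Ez_t^2=2^Pcm_t/n$, this is at most
$$\mathrm{poly}(n)\,a^n\exp\sum_t\Big(n_tx\sqrt{2^Pcm_t/n}-\frac{m_t}2\Big).$$
Maximizing over each $m_t$ bounds the exponent by $\sum_tn_t^2x^22^Pc/(2n)\le cx^2n$. $\square$

The assumption on the patterns holds with high probability, and we impose it whenever we use the lemma.

### B. One spin

The constant $\gamma$ appears as the norm of a threshold function.

**Lemma 4.** *Let $P=1$ and $\theta\in(0,1)$. There is $\tau\in(0,1)$ such that, whenever $\max_l|w_l|\le\tau$ and $\omega=|w|\in[\theta,1]$,*
$$\|\mathbf 1\{w\cdot y\ge t\}\|_*\le\theta+g(t/\omega)\qquad\text{for all }t.$$

*Proof.* Each normalized $z_l$ has the form $(1+a_ly)/\sqrt{1+a_l^2}$ with $|a_l|\le1$. We must bound $\prod_l(1+a_l^2)^{-1/2}\,\mathbb P_a(w\cdot y\ge t)$, where the $y_l$ are independent with means $a_l$. The prefactor is at most $e^{-|a|^2/4}$, so we may assume $|a|^2\le4\ln(1/\theta)$.

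Let $a'$ keep the coordinates with $|a_l|\le\sqrt\tau$. The prefactor is at most $e^{-(1-\tau)|a'|^2/2}$. The mean of $w\cdot y$ is at most $\omega|a'|+\sqrt\tau|a|^2$, and its variance is within $\tau^2|a|^2$ of $\omega^2$. By the Berry–Esseen theorem the expression is at most $e^{-|a'|^2/2}\Phi(|a'|-t/\omega)$, plus an error that tends to zero uniformly with $\tau$. The main term is at most $g(t/\omega)$ by (1). $\square$

We now prepare an estimate common to both lower bounds. The constants are chosen in the order $\delta,\theta,\tau,\zeta,\varepsilon$, each small in terms of $\kappa$, $\eta$ and the earlier ones. Put
$$k_0=\left\lfloor\frac{2\gamma(\kappa)P}{\delta L}\right\rfloor .$$
In the networks we have to exclude, at most $\delta n$ spins have more than $k_0$ edges.

Call a spin $i$ *regular* if it has at most $2c$ neighbors in $\Gamma$ and their labels $y_j=\xi_i\circ\xi_j$ satisfy two conditions.

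- For any set of at most $\tau^{-2}$ labels, their joint empirical law over $\mu$ is within total variation $\zeta$ of uniform.
- For any $w$ supported on at most $k_0$ labels,
$$\Big|\sum_jw_jy_j\Big|^2\le C_0P|w|^2,\qquad C_0=C_0(\kappa,\delta).\tag{9}$$

Each condition fails with probability $o(1)$. For the first, use Hoeffding's inequality and $\ln c=o(P)$. For the second, $\mathbb E\exp(|\sum_jw_jy_j|^2/4)\le2^{P/2}$ for a fixed unit $w$. There are at most $(2ec/k_0)^{k_0}=e^{O(P)}$ supports, and each has a $\frac12$-net of size at most $5^{k_0}$. A union bound gives (9) for large $C_0$. Regularity is a local property, so with high probability all but $o(1)n$ spins are regular.

Fix a threshold $\kappa'$. For $|w|\le1$, call a position $l$ *heavy* if $|w_l|>\tau$. Let $H$ be the set of heavy positions, so $|H|\le\tau^{-2}$, and let $\omega$ be the norm of the rest of $w$. Define the one-pattern norm
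$$N_w(v)=\Big\|\max\Big(\theta,\ \mathbf 1\Big\{v+\sum_{l\notin H}w_ly_l\ge\kappa'\Big\}\Big)\Big\|_*\in[\theta,1].$$
Lemma 4 gives the first bound below. The $L^2$ bound on the norm and Chebyshev's inequality give the second:
$$N_w(v)\le\begin{cases}2\theta+g\big((\kappa'-v)/\omega\big)&\text{if }\omega\ge\theta,\\ \theta+\theta/(\kappa'-v)&\text{if }\omega<\theta\text{ and }v<\kappa'.\end{cases}\tag{10}$$

Suppose we are given a number $\gamma_*>0$ and, for each spin, finitely supported weights $\pi_i(u)\ge0$ on shifts $u\in\mathbb R^P$. Call the heavy labels $y_H$ *admissible* for $(i,w)$ if
$$\sum_u\pi_i(u)\prod_\mu N_w(u^\mu+w_H\cdot y_H^\mu)\le e^{-\gamma_*P}.\tag{11}$$
Let $\mathcal N_k$ be a $\zeta^2$-net of the unit sphere or of the unit ball of $\mathbb R^k$, of size at most $(3/\zeta^2)^k$. Put $x=\sqrt{\delta P/c}$ and $x_0=\zeta^2x/3$, so that $x_0^2=e^{-L-O(1)}$. Define
$$F_{i,k}=x_0^k\Big[e^{-\gamma_*P}+\sum_{w\in\mathcal N_k}\mathbf 1\{y_H\text{ admissible}\}\sum_u\pi_i(u)\prod_\mu\max\big(\theta,\mathbf 1\{u^\mu+w\cdot y^\mu\ge\kappa'\}\big)\Big].$$
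In each term of the sum over $w$, fix the heavy labels and apply (8) to the others. Since $\mathbb Ez_l\le1$ for the heavy labels, (11) bounds the norm of that term by $e^{-\gamma_*P}$. So $\|F_{i,k}\|_*\le2e^{-\gamma_*P}x^k$. For large $P$ and $n$, Lemma 3 gives
$$\mathbb E\sum_{G\subset\Gamma'}\prod_iF_i(G)\le e^{-(\gamma_*-2\delta)nP}.\tag{12}$$

### C. Proof of Theorem 1(b)

Take $\Gamma'=\Gamma$, $\kappa'=\kappa-\zeta$ and $\gamma_*=\gamma(\kappa)-\delta$. Let $\pi_i$ be the unit mass at $0$, and use nets of the unit sphere.

We claim that at a regular spin all heavy labels are admissible. Let $U=w_H\cdot y_H$ for uniform signs $y_H$. By regularity,
$$\frac1P\sum_\mu\ln N_w(w_H\cdot y_H^\mu)\le\mathbb E\ln N_w(U)+\zeta\ln(1/\theta).$$

If $\omega\ge\theta$, then $\kappa'/\omega\ge\kappa-\zeta/\theta$. By (10) and the convexity and monotonicity of $\gamma$,
$$N_w(v)N_w(-v)\le8\theta+e^{-2\gamma(\kappa-\zeta/\theta)}.$$
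Since $U$ is symmetric, $\mathbb E\ln N_w(U)\le-\gamma(\kappa)+\delta/2$.

If $\omega<\theta$, then $\mathbb EU^2\ge1/4$. The Paley–Zygmund inequality gives $\mathbb P(U\le-1/4)\ge3/32$. On this event $N_w(U)\le9\theta$ by (10). So $\mathbb E\ln N_w(U)\le\frac3{32}\ln(9\theta)\le-\gamma(\kappa)$. The claim follows in both cases.

Now suppose that a network as in Theorem 1(b) keeps the patterns, and let $G$ be its graph. Call a spin exceptional if it is irregular, has a zero row, or has more than $k_0$ edges. There are at most $2\delta n$ such spins, and for them we use the first term of $F_{i,k}$.

At any other spin, and for any ordering of its neighbors, replace the normalized row by a nearest net point. By (9), this changes at most $C_0\zeta^2P$ stabilities by more than $\zeta$. Therefore
$$\prod_iF_i(G)\ge x_0^{2|G|}\,e^{-2\delta\gamma_*nP}\,\theta^{(\varepsilon+C_0\zeta^2)nP},$$
and the last factor is at least $e^{-\delta nP}$. By (12) and Markov's inequality, with high probability the left side is at most $e^{-(\gamma_*-3\delta)nP}$ for every $G\subset\Gamma$. Hence
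$$|G|\,(L+O(1))\ge\big(\gamma(\kappa)-5\delta-2\delta\gamma(\kappa)\big)nP .$$
The mean degree is $2|G|/n$, so this is a contradiction for small $\delta$. $\square$

### D. Proof of Theorem 3

We turn the altered bits into external fields, and charge each spin for the edges that supply its field. Take $\kappa'=\kappa/2$ and $\gamma_*=\gamma(0)-3\delta$, use nets of the unit ball, and let $1/\zeta$ be an integer. Suppose that a network with graph $G$ keeps configurations $\sigma^\mu$ as in the theorem.

*Step 1: external fields.* Let $X$ be the set of spins $j$ for which $\sigma_j$ and $\xi_j$ differ in more than $\sqrt\varepsilon P$ places. Then $|X|\le\sqrt\varepsilon n$. Put $e_j=\sigma_j$ for $j\in X$, and $e_j=\sigma_j-\xi_j$ otherwise. The pair $(X,e)$ lies in a deterministic set of size at most $\exp[(\varepsilon'+o(1))nP]$, where $\varepsilon'\to0$ with $\varepsilon$.

Mark each edge of $\Gamma$ independently with probability $p=\varepsilon^{1/4}$. Call an edge *auxiliary* if it is marked or touches $X$, and *ordinary* otherwise. For $i\notin X$ with normalized row $w$, consider
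$$\frac1{1-p}\sum_{j\text{ ordinary}}w_j\xi_j+\frac1p\sum_{j\notin X\text{ marked}}w_je_j+\sum_{j\in X}w_je_j .$$
Its mean over the marks is $\sum_jw_j\sigma_j$. Its mean squared distance from that mean is at most $8\sqrt\varepsilon P/p+4pP=12\varepsilon^{1/4}P$.

By Markov's inequality, with probability at least $1/2$ over the marks, the following two statements hold. First, at most $10p|G|$ edges of $G$ are marked. Second, for all but $\varepsilon^{1/5}nP$ pairs $(i,\mu)$,
$$\sum_{j\text{ ordinary}}w_jy_j^\mu+\xi_i^\mu f_i^\mu\ge\tfrac34\kappa.\tag{13}$$
Here $f_i$ lies in the span of the $e_j$ over the set $I_i$ of auxiliary neighbors of $i$ in $G$. It suffices to show that this situation has vanishing probability.

*Step 2: the weights.* For $f\in\mathbb R^P$, obtain $\hat f$ by clipping each coordinate to $[-1/\zeta,1/\zeta]$ and rounding down to a multiple of $\zeta$. The vector $\hat f$ is determined by $O(P)$ linear inequalities. By the Sauer–Shelah lemma, a subspace of dimension at most $k_0$ yields at most $(O(P/k_0))^{k_0}=e^{o(P)}$ vectors $\hat f$.

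For each set $I$ of at most $k_0$ auxiliary neighbors of $i$ in $\Gamma$, and each $\hat f$ arising from the span of $\{e_j:j\in I\}$, put weight $e^{-L|I|}$ on the shift $\xi_i\circ\hat f$. The sum of these weights defines $\pi_i$. If $i$ has at most $2c$ neighbors, the total weight is at most
$$e^{o(P)}\sum_{d\le k_0}\frac{(2P)^d}{d!}=e^{o(P)}.$$

*Step 3: most spins are admissible.* For every $v$,
$$\tfrac12\big[N_w(v)+N_w(-v)\big]\le e^{-\gamma(0)+\delta}.\tag{14}$$
For $\omega\ge\theta$ this follows from (10) and (2). For $\omega<\theta$, one of the two terms is at most $\theta+2\theta/\kappa$, and $g(0)>1/2$.

Fix $\Gamma$ and the marks. Choose $(X,e)$. For each spin of degree at most $2c$, choose also a net vector of dimension at most $k_0$ and the neighbors that fill its heavy positions. There are at most $\exp[(\varepsilon'+o(1))nP]$ choices in all.

For a fixed choice, the argument of $N_w$ in (11) is $\xi_i^\mu$ times a quantity that does not depend on $\xi_i$. Condition on the patterns at all other spins. By (14) and Markov's inequality, spin $i$ is inadmissible with probability at most $e^{-\delta P}$.

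Each spin has at most $\tau^{-2}$ heavy neighbors. So any $\delta n$ spins contain $\delta\tau^2n/3$ spins none of which is a heavy neighbor of another. Given the patterns outside such a subset, its inadmissibility events are independent. The probability that some choice has $\delta n$ inadmissible spins is therefore at most
$$2^n\exp\big[(\varepsilon'+o(1)-\delta^2\tau^2/3)\,nP\big],$$
which tends to zero for small $\varepsilon$.

*Step 4: counting.* For each $(X,e)$, condition on the patterns and the auxiliary edges. This fixes the $\pi_i$. The ordinary edges are independent, each present with probability at most $c/n$, so (12) applies to them. Sum (12) over $(X,e)$ and use Markov's inequality. With high probability, for every $(X,e)$ and every graph $G_1$ of ordinary edges,
$$\prod_iF_i(G_1)\le e^{-(\gamma_*-3\delta)nP}.\tag{15}$$

Let $G_1$ be the ordinary part of $G$. Call a spin exceptional if it is in $X$, is irregular, has a zero row, or has more than $k_0$ edges in $G$. For every other spin, take an ordering that attains $F_i(G_1)$ and round its ordinary weights to a net point $w'$. Call it exceptional too if its heavy labels are inadmissible. By Step 3 there are at most $3\delta n$ exceptional spins.

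At a non-exceptional spin, (9) shows that all but $5C_0\zeta^2P$ patterns satisfy $|(w-w')\cdot y^\mu|\le\zeta$ and $|w'\cdot y^\mu|\le1/(2\zeta)$. For these patterns, (13) implies $w'\cdot y^\mu+\xi_i^\mu\hat f_i^\mu\ge\kappa'$. Hence
$$\prod_iF_i(G_1)\ge x_0^{2|G_1|}\exp\Big(-L\sum_{i\notin X}|I_i|\Big)\,e^{-3\delta\gamma_*nP}\,\theta^{(\varepsilon^{1/5}+5C_0\zeta^2)nP}.$$
An edge touching $X$ is counted at most once in the sum, and any other marked edge twice. So $|G_1|+\sum_{i\notin X}|I_i|\le(1+10p)|G|$. Comparing with (15) gives
$$(1+10p)\,|G|\,(L+O(1))\ge\big(\gamma(0)-7\delta-3\delta\gamma(0)\big)nP,$$
which contradicts the assumed mean degree for small $\delta$ and $\varepsilon$. $\square$

## VI. Conclusion and Discussions

We have determined how sparse a Hopfield network on a random graph can be made, in the sparse limit and with a vanishing fraction of unstable bits. In this limit deleting edges is enough: retraining the surviving couplings, even asymmetrically, gains nothing at leading order. There is also no algorithmic gap, since one pass over the edges reaches the optimum.

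At small margin the list of surviving edges takes about $\gamma(0)/\ln2\approx0.71$ bits per stored bit. This is possible because a network need not single out its patterns among all of its stable states. The saving per bit is exactly the entropy of metastable states of the SK model.

Several questions remain. Our proofs take $n\to\infty$ at fixed $c$ and $P$, so they do not cover the fully connected model with extensively many patterns. We also do not treat storage with no errors at all, or Theorem 3 at exactly zero margin. Finally, [6] associates retrievable patterns with real eigenvalues outside the bulk of the non-backtracking spectrum. Optimal pruning correlates the couplings at each spin, and it would be interesting to know whether the attractors of Theorem 2 can still be seen in that spectrum.
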